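# CHOOSING A SAFE LOCAL DISTINGUISHING FUNCTION IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a text for a regular tree language $T$, Fernau's learner converges to an upper approximation of $T$ that depends on a distinguishing function. We call the function *safe* if this approximation avoids a given regular language $F$ of forbidden trees. We consider the functions that record the top of a tree and count its forks of depth $k$ up to a threshold $d$, where $(k,d)$ ranges over an arbitrary fixed set $P$. For trees, the existence of a safe function is decidable if and only if $P$ is finite. In particular, it is undecidable for the $k$-testable functions. For strings, it is decidable if and only if the thresholds in $P$ are bounded. The undecidable cases are $\Sigma_1$-complete, even if $F$ is fixed and $T$ is a union of two 0-reversible languages. As a consequence, the string languages that are distinguishable by locally threshold testable functions have a decidable membership problem but an undecidable separation problem.

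**Mathematics Subject Classification.** 68Q32, 68Q45, 03D35.

## 1. Introduction

A learner that sees only positive examples [6] generalizes according to a bias fixed in advance, and no example will ever tell it that it has gone too far. Often, however, its user knows which generalizations would be wrong:

- A grammar inferred from derivation trees should not violate known constraints, such as agreement.
- A schema inferred from sample documents should not admit documents that the application cannot process.
- An approximation of the reachable configurations of a system proves the system correct only if it contains no faulty configuration.

Function distinguishability [4, 5] makes the bias an explicit parameter. It extends the reversible languages of Angluin [1] and Sakakibara [17]. Each finite automaton $\delta$, called a distinguishing function, yields an efficient learner. Building on Kobayashi and Yokomori [10], Fernau [5] proved that this learner converges on *every* regular tree language $T$, namely to the smallest $\delta$-distinguishable language $R_\delta(T)$ containing $T$. He then asked which $\delta$ one should choose [5, Sect. 8]. His examples include the terminal function *Ter* and the functions belonging to the $k$-testable tree languages [9].

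We study the following form of this question. Given regular languages $T$ and $F$, does a prescribed family of functions contain a $\delta$ with $R_\delta(T)\cap F=\emptyset$? We answer it for every family made up of the functions $\delta_{k,d}$, which record the top of a tree and count its forks of depth $k$ up to the threshold $d$. Here, $\delta_{1,1}$ is *Ter* and $\delta_{k,1}$ is the $k$-testable function. The main cases of our classification (Theorem 7.1) are these:

| | $k$ to be chosen, $d$ fixed | $d$ to be chosen, $k$ fixed | both to be chosen |
|---|---|---|---|
| strings | decidable | undecidable | undecidable |
| trees | undecidable | undecidable | undecidable |

The learning and approximation theorems pass from strings to trees without change, but the choice of the bias does not. For strings, if some $k$-testable function is safe, then so is the one whose $k$ is twice the size of a monoid recognizing $T$ and $F$. For trees, the least safe $k$ has no computable bound.

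The reason is that the approximation itself can compute. If two trees with the same $\delta$-value are merged, they stay merged when a common context is added or removed. We arrange that a pair of merged trees stands for a configuration of a counter machine, with the counters stored in the $\delta$-value. Removing one context and adding another performs an instruction. Marks that no local function can see determine which contexts are common to both trees.

Our problem is a separation problem: it asks for a distinguishable language that contains $T$ and avoids $F$. Separation of regular string languages by locally testable and by locally threshold testable languages is decidable, see Place, van Rooijen and Zeitoun [13]. For regular tree languages, local testability [14] and piecewise testable separability [7] are decidable, while separability by deterministic tree-walking automata is not [3]. Rhodes and Steinberg [16] and Auinger and Steinberg [2] constructed pseudovarieties with decidable membership whose pointlike sets, the algebraic counterpart of separation, are not computable. Corollary 7.4 shows such a gap for a class of string languages that combines two standard notions, although this class is not a variety.

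Several of our tools have precedents. Reading the steps of a deterministic machine in both directions goes back to Post [15]. Padding is used to hide information from a weak device in [3, 11]. The invariants of Lemma 3.4 resemble the flows of Henckell, Rhodes and Steinberg [8]. The loop insertion in Section 6 is adapted from [13] and is in the tradition of Straubing's delay theorem [18].

We proceed as follows. Section 2 fixes notation. Section 3 introduces safety and a method for proving it. Sections 4 and 5 contain the reduction, and Section 6 treats the decidable case. The classification and its consequences are derived in Section 7. Section 8 lists some further questions.

## 2. Definitions

**Trees.** Trees are finite terms over a finite ranked alphabet in which each symbol has one rank. A *context* $u$ is a tree with exactly one hole $\square$, and $u[t]$ results from putting $t$ into the hole. If $u[t]\in T$, we call $u$ a *context of $t$ in $T$*.

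**Strings.** We identify the string $x_1\cdots x_n$ with the tree $x_n(\cdots x_1(\circ)\cdots)$, where $\circ$ is the only constant. Applying a context then means appending a suffix.

**Tree automata.** Automata are finite, bottom-up and deterministic, and their transition functions may be partial. We write $A(t)$ for the state that $A$ reaches on $t$, and $\operatorname{dom}A$ for the set of trees on which this state is defined.

**Distinguishability.** A *distinguishing function* is the map $t\mapsto\delta(t)$ computed by an automaton with total transition functions. Thus, $\delta(t)=\delta(t')$ implies $\delta(u[t])=\delta(u[t'])$. We say that $\gamma$ *refines* $\delta$ if $\gamma(t)$ determines $\delta(t)$.

A language $H$ is *$\delta$-closed* (pseudo-$\delta$-distinguishable in [5]) if any two trees that have the same $\delta$-value and a common context in $H$ have the same contexts in $H$. The regular $\delta$-closed languages are the *$\delta$-distinguishable* ones. Intersections of $\delta$-closed languages are $\delta$-closed, so every language $T$ has a smallest $\delta$-closed superset $R_\delta(T)$.

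**Theorem 2.1** (Fernau [5, Sects. 6 and 7]). *If $T$ is regular, then $R_\delta(T)$ is regular, and an automaton for it can be computed from automata for $T$ and $\delta$. The learner $\delta$-*`Ident` *returns an automaton for $R_\delta(I)$ on a finite sample $I$, and converges to one for $R_\delta(T)$ on every text for $T$.*

A language is *0-reversible* if it is $\delta$-distinguishable for constant $\delta$. Call an automaton *reversible* if no two transitions with the same symbol and the same result differ in exactly one argument. A reversible automaton with one final state accepts a 0-reversible language: if $u[t]$ and $u[t']$ are accepted, then descending from the root to the hole shows that $t$ and $t'$ reach the same state.

**Local functions.** The *$k$-root* of a tree is its restriction to the nodes of depth less than $k$. The *$k$-fork* at a node is the $k$-root of the subtree at that node. In particular, small subtrees count as forks. For $k,d\ge1$, the value $\delta_{k,d}(t)$ consists of

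- the $(k-1)$-root of $t$, and
- for each $k$-fork, the minimum of $d$ and its number of occurrences in $t$.

This is a distinguishing function, and an automaton for it is computable from $k$, $d$ and the alphabet. If $k'\ge k$ and $d'\ge d$, then $\delta_{k',d'}$ refines $\delta_{k,d}$. A language is *locally threshold testable* if it is a union of $\delta_{k,d}$-classes for some $k$ and $d$.

More generally, a distinguishing function $\delta$ is *local* if, for some $k$, the value $\delta(t)$ is determined by the $k$-root of $t$ and the exact numbers of occurrences of all $k$-forks in $t$. This covers all $\delta_{k,d}$, as well as functions that count forks modulo some number.

## 3. Safe distinguishing functions

**Definition 3.1.** A distinguishing function $\delta$ is *safe* for $(T,F)$ if $R_\delta(T)\cap F=\emptyset$.

Let $P$ be a set of pairs of positive integers. The problem $\mathrm{SAFE}(P)$ takes a ranked alphabet and automata for $T$ and $F$, and asks whether $\delta_{k,d}$ is safe for $(T,F)$ for some $(k,d)\in P$. Its *string version* is the restriction to string languages.

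**Remark 3.2.** If $\gamma$ refines $\delta$, every $\delta$-closed language is $\gamma$-closed. Hence, refinements of safe functions are safe. For regular $T$ and $F$, Theorem 2.1 shows that the safety of a given $\delta$ is decidable. It also shows that $\delta$ is safe iff some $\delta$-distinguishable language contains $T$ and avoids $F$.

**Example 3.3.** Consider the string language $T=(aa)^*b\cup a^*c$, a union of two 0-reversible languages. For all $k,d$ and large $j$, the strings $a^{2j}$ and $a^{2j+1}$ have the same $\delta_{k,d}$-value and share the suffix $c$. Hence, $a^{2j+1}b\in R_{\delta_{k,d}}(T)$. So $T$ is never identified exactly, and no $\delta_{k,d}$ is safe for $F=a(aa)^*b$.

For $F=\{ab\}$, the function $\delta_{1,1}$ is still unsafe. But $\delta_{2,1}$ is safe: each prefix of $ab$ is alone in its class, so the complement of $F$ is $\delta_{2,1}$-closed.

The following lemma lets us prove safety without describing $R_\delta(T)$ in full.

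**Lemma 3.4.** *Let $D\supseteq T$ be a set of trees closed under taking subtrees. Let $\approx$ be an equivalence on $D$ that only relates trees with equal $\delta$-values. Assume the following, for all $t=f(t_1,\dots,t_n)$ and $t'=f(t'_1,\dots,t'_n)$ in $D$:*

*(I1) if $t_j\approx t'_j$ for all $j$, then $t\approx t'$;*

*(I2) if $t\approx t'$, $\delta(t_i)=\delta(t'_i)$, and $t_j\approx t_j'$ for all $j\ne i$, then $t_i\approx t'_i$.*

*Assume further:*

*(I3) any two trees of $T$ with equal $\delta$-values are equivalent.*

*If $g$ is unary, $t\in D$ and $g(t)\in R_\delta(T)$, then $g(t')\in D$ for some $t'\approx t$.*

*Proof.* Write $\bar t$ for the class of $t\in D$. We define a partial map $\theta$ from trees to classes by recursion. Put
$$\theta(f(s_1,\dots,s_n))=\overline{f(t_1,\dots,t_n)}$$
if there is a tree $f(t_1,\dots,t_n)\in D$ with $\theta(s_j)=\bar t_j$ for all $j$, and leave the value undefined otherwise. By (I1), the choice of this tree does not matter. By induction, $\theta(t)=\bar t$ for $t\in D$, and $\theta(s)=\bar t$ implies $\delta(s)=\delta(t)$. Let
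$$H=\{s\mid \theta(s)=\bar t\text{ for some }t\in T\}\supseteq T.$$

We show that $H$ is $\delta$-closed. Let $\delta(s)=\delta(s')$ and $u[s],u[s']\in H$. By (I3), $\theta(u[s])=\theta(u[s'])$. At every node on the path from the root to the hole, the subtrees of $u[s]$ and $u[s']$ have equal $\delta$-values, and the subtrees branching off this path coincide. Applying (I2) along the path gives $\theta(s)=\theta(s')$. By the recursive definition of $\theta$, the trees $s$ and $s'$ have the same contexts in $H$.

Therefore, $R_\delta(T)\subseteq H$. If $g(t)\in R_\delta(T)$, then $\theta(g(t))$ is defined. As $\theta(t)=\bar t$, this is the assertion. $\square$

## 4. Encoding a counter machine

The construction has a string version and a tree version, which we develop together.

**The machine.** Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. By Minsky [12, Chap. 14], there is a deterministic two-counter machine with distinct states $\mathsf{start}$, $\mathsf{good}$ and $\mathsf{bad}$ that behaves as follows. When run from $\mathsf{start}$ with counters $(2^n,0)$, it halts in $\mathsf{good}$ if $\varphi_n(0)=0$, and it halts in $\mathsf{bad}$ if $\varphi_n(0)$ is defined and nonzero. The states $\mathsf{good}$ and $\mathsf{bad}$ have no instruction. Every other state either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

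We add a third counter, the *clock*, and insert an increment of the clock after every step of the original machine. Configurations are now pairs $(q,v)$ with $v\in\mathbb N^3$. Let $\gamma_n=(\mathsf{start},(2^n,0,0))$, and let $\mathbf 1_s$ be the $s$-th unit vector.

We describe the steps without regard to their direction, by finitely many *rules*. A rule $e$ has a counter $s$, a domain $D_e\subseteq\mathbb N^3$, and two *ends* $(q,i)$ and $(q',i')$, where $q,q'$ are machine states and $i,i'\in\{0,1\}$. For each $v\in D_e$, it *joins* the configurations
$$(q,\;v+i\,\mathbf 1_s)\quad\text{and}\quad(q',\;v+i'\,\mathbf 1_s).$$
A step from $q$ to $q'$ on counter $s$ gives the following rule:

| step | ends | domain |
|---|---|---|
| increment | $(q,0),\ (q',1)$ | $\mathbb N^3$ |
| decrement | $(q,1),\ (q',0)$ | $\mathbb N^3$ |
| successful zero test | $(q,0),\ (q',0)$ | $\{v\mid v_s=0\}$ |

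Two configurations are joined iff one is the successor of the other. Let $C_n$ be the connected component of $\gamma_n$ in the resulting undirected graph.

**Lemma 4.1.** *If $\varphi_n(0)=0$, then $C_n$ is finite and contains no configuration with state $\mathsf{bad}$.*

*Proof.* Let $\eta=(\mathsf{good},v)$ be the last configuration of the computation from $\gamma_n$. The set of configurations whose computation ends in $\eta$ is closed under predecessors and, by determinism, under successors. So it contains $C_n$. It contains no halting configuration other than $\eta$.

The clock never decreases, and it increases in one of any two consecutive steps. Hence, every computation ending in $\eta$ has at most $2v_3+1$ steps. Each step changes a counter by at most one, so the set is finite. $\square$

**The control graph.** We build a finite directed multigraph $\Gamma$ with edge labels from $X=\{a_1,a_2,a_3,b\}$. It has an initial vertex $\iota$, two vertices $z^0,z^1$ for each machine state or rule $z$, and some auxiliary vertices.

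Let $e$ be a rule with counter $s$, and let $r<r'$ be the other two counters. For each $\sigma\in\{0,1\}$, we add the following *single edges*:

- a path of six $b$-edges from $\iota$ to $e^\sigma$ through five new vertices, which carry loops labelled $b,\ a_r,\ b,\ a_{r'},\ b$, in this order;
- a loop labelled $a_s$ at $e^\sigma$, unless $e$ is a zero test.

The remaining edges come in pairs of *twin edges*, one for each $\sigma\in\{0,1\}$:

- for each end $(q,i)$ of each rule $e$ with counter $s$, an edge $e^\sigma\to q^\sigma$, labelled $a_s$ if $i=1$ and $b$ if $i=0$;
- for each machine state $q$, a loop labelled $b$ at $q^\sigma$.

For a suitable $m$, we give the edges *colours* in $\mathbb Z_m$ such that two distinct edges have the same colour iff they are twins. Twin edges have different sources and different targets. Hence, an edge is determined by its colour together with its source or its target.

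The *value* $\operatorname{val}(\cdot)\in\mathbb N^3$ of a letter, path or tree lists its numbers of occurrences of $a_1$, $a_2$ and $a_3$. Two properties are immediate from the construction:

(G1) On every path from $\iota$ and for every $s$, the edges labelled $a_s$ are consecutive.

(G2) Every path from $\iota$ to $e^\sigma$ has its value in $D_e$.

**The automaton.** The automaton $A$ follows paths in $\Gamma$. It reads each colour as the length modulo $m$ of a chain of unary symbols $c$.

In the *string version*, the letters are $c$ and those of $X$. The states are the pairs $(y,h)$, where $y$ is a vertex and $h\in\mathbb Z_m$. The transitions are
$$\circ\to(\iota,0),\qquad c((y,h))\to(y,h+1),\qquad x((y,h))\to(y',h),$$
the last one for each edge $y\to y'$ with label $x$ and colour $h$.

In the *tree version*, the letters of $X$ have rank three, and there is a second constant $\bot$. The states are the pairs $(y,0)$ and the elements of $\mathbb Z_m$. The transitions are
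$$\circ\to(\iota,0),\qquad \bot\to0,\qquad c(h)\to h+1,\qquad x((y,0),\,h,\,-h)\to(y',0),$$
the last one again for each edge $y\to y'$ with label $x$ and colour $h$. We call the second and third subtrees of an $X$-node its *legs*. Either leg determines the colour.

In both versions, $A$ is deterministic and reversible. We abbreviate the state $(y,0)$ to $y$, and we call $(z^0,h)$ and $(z^1,h)$ *twin states over $z$*. If $A(t)=(y,h)$, the $X$-nodes of $t$, read from the bottom up, describe a path from $\iota$ to $y$ of value $\operatorname{val}(t)$.

**The languages.** For every machine state $q$ and $\sigma\in\{0,1\}$, add a unary symbol $g_{q,\sigma}$, for which $A$ has no transition. Define
$$\begin{aligned}
S&=\{\,g_{q,\sigma}(t)\mid q\text{ a machine state},\ \sigma\in\{0,1\},\ A(t)=q^\sigma\,\},\\
S_n&=\{\,g_{\mathsf{start},0}(t)\mid A(t)=\mathsf{start}^1,\ \operatorname{val}(t)=(2^n,0,0)\,\},\\
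F&=\{\,g_{\mathsf{bad},0}(t)\mid A(t)=\mathsf{bad}^1\,\},
\end{aligned}$$
and let $T_n=S\cup S_n$. The trees of $S$ name their state correctly at the root. The set $S_n$ confuses the two copies of the initial configuration. The question is whether the learner is thereby led to confuse the two copies of $\mathsf{bad}$.

**Remark 4.2.** The alphabet, $S$ and $F$ do not depend on $n$, and an automaton for $T_n$ is computable from $n$. The languages $S$, $S_n$ and $F$ are 0-reversible. For $S$ and $F$, add to $A$ a new final state, entered by the appropriate symbols $g_{q,\sigma}$. For $S_n$, also record the value in the state as long as it is componentwise at most $(2^n,0,0)$. All these automata are reversible.

## 5. Correctness of the encoding

We first show that the approximation follows the computation, whichever local function is used.

Fix a local function $\delta$, with $k\ge1$ as in the definition of locality. Let $\ell\ge k+m$ be a multiple of $m$. To an edge with label $x$ and colour $h\in\{0,\dots,m-1\}$, we assign the context
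$$c^{\ell-h}\bigl(x(c^{\ell+h}(\square))\bigr)\qquad\text{or}\qquad x\bigl(\square,\;c^{\ell+h}(\bot),\;c^{\ell-h}(\bot)\bigr)$$
in the string or tree version, respectively. This context takes $A$ from the source of the edge to its target. Twin edges get the same context.

For a nonempty path $\rho$ from $\iota$, let $\langle\rho\rangle$ be the tree obtained by applying the contexts of its edges to $\circ$, one after the other. For $v\in\mathbb N^3$, a *$v$-word* is a word
$$b^\ell\,a_r^{v_r}\,b^\ell\,a_{r'}^{v_{r'}}\,b^\ell\,a_s^{v_s}\,b^\ell$$
where $(r,r',s)$ is any permutation of $(1,2,3)$.

**Lemma 5.1.** *If $\rho$ and $\rho'$ are labelled by the same word, or by two $v$-words for the same $v$, then $\delta(\langle\rho\rangle)=\delta(\langle\rho'\rangle)$.*

*Proof.* We show that the $k$-roots and the exact numbers of all $k$-forks agree.

In the string version, every letter of $X$ is preceded and followed by at least $k$ letters $c$. So the $k$-root is $c^k$, and each $k$-fork contains at most one symbol other than $c$. The numbers of the forks containing such a symbol depend only on how often each letter of $X$ occurs. So does the number of forks $c^k$, because every edge contributes exactly $2\ell+1$ letters.

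In the tree version, the two legs of any $X$-node together contain each fork $c^j(\bot)$ with $j<k$ twice, and the fork $c^k$ exactly $2(\ell-k+1)$ times. This does not depend on the colour. No $k$-fork at an $X$-node reaches the end of a leg. The $k$-root and the remaining fork counts are therefore determined by those of the label word, viewed as a string. In a $v$-word, each block $a_j^{v_j}$ has at least $k$ letters $b$ on either side. Permuting the blocks thus changes neither the $k$-root nor the fork counts. $\square$

**Theorem 5.2.** *If $\varphi_n(0)$ is defined and nonzero, then, in both versions, no local function is safe for $(T_n,F)$.*

*Proof.* Let $\delta$ be as above and let $H=R_\delta(T_n)$. Write $t\sim t'$ if $t$ and $t'$ have the same $\delta$-value and the same contexts in $H$. For trees with $\delta(t)=\delta(t')$, we have two facts:

(a) If $g_{q,\sigma}(t)$ and $g_{q,\sigma}(t')$ lie in $H$, then $t\sim t'$.

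(b) If $A(u[t])=q^\sigma$ for a machine state $q$, then $u[t]\sim u[t']$ iff $t\sim t'$.

Fact (a) holds because $H$ is $\delta$-closed. In (b), the implication from right to left is clear. Conversely, $g_{q,\sigma}(u[t])\in S\subseteq H$. So $u[t]\sim u[t']$ makes $g_{q,\sigma}(u)$ a common context of $t$ and $t'$ in $H$, whence $t\sim t'$.

A *pair for* the configuration $(q,v)$ is a pair $(\langle\rho_0\rangle,\langle\rho_1\rangle)$, where $\rho_\sigma$ is a path from $\iota$ to $q^\sigma$ labelled by a $v$-word. By Lemma 5.1, fact (a) and $S\subseteq H$, the first components of all pairs for $(q,v)$ are $\sim$-related, and so are all second components. Call $(q,v)$ *merged* if the two components of some pair for it are related. In that case, the same holds for every pair for it.

Let $e$ be a rule with counter $s$, let $r<r'$ be the other counters, and let $v\in D_e$. For each $\sigma$, there is a path $\rho_\sigma$ from $\iota$ to $e^\sigma$ labelled
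$$b^\ell\,a_r^{v_r}\,b^\ell\,a_{r'}^{v_{r'}}\,b^\ell\,a_s^{v_s}.$$
Put $t_\sigma=\langle\rho_\sigma\rangle$. By Lemma 5.1, $\delta(t_0)=\delta(t_1)$.

Let $(q,i)$ be either end of $e$. Extend $\rho_\sigma$ by the edge to $q^\sigma$ belonging to this end and by loops at $q^\sigma$, so that the added labels spell $a_s^i\,b^\ell$. The two extensions consist of corresponding twin edges, so they apply the same context $u$. Hence, $(u[t_0],u[t_1])$ is a pair for $(q,v+i\,\mathbf 1_s)$. By (b), this configuration is merged iff $t_0\sim t_1$. This condition is the same for both ends. We conclude that two joined configurations both have pairs, and that either both or neither are merged.

The configuration $\gamma_n$ has a successor, so it has a pair $(s_0,s_1)$. We have $g_{\mathsf{start},0}(s_0)\in S$ and $g_{\mathsf{start},0}(s_1)\in S_n$. By (a), $\gamma_n$ is merged. Hence, the last configuration $(\mathsf{bad},v)$ of its computation is merged as well. Let $(s'_0,s'_1)$ be a pair for it. From $g_{\mathsf{bad},0}(s'_0)\in S$ and $s'_0\sim s'_1$, we obtain $g_{\mathsf{bad},0}(s'_1)\in H\cap F$. $\square$

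We now show that the merging stays within a finite component $C_n$, provided that the function can read counter values as large as those in $C_n$.

**Theorem 5.3.** *If $\varphi_n(0)=0$, then there is a $K$ such that $\delta_{1,K}$ is safe for $(T_n,F)$ in both versions, and $\delta_{K,1}$ is safe for $(T_n,F)$ in the tree version.*

*Proof.* Let
$$G=C_n\cup\{(e,v)\mid v\in D_e\text{ and the configurations joined by $e$ at $v$ lie in }C_n\}.$$
By Lemma 4.1, $G$ is finite. Choose $K$ larger than all counter values occurring in $G$, and let $\delta$ be one of the functions named in the theorem.

For $t\in\operatorname{dom}A$, the value $\delta(t)$ determines $\min(\operatorname{val}(t)_s,K)$ for every $s$. For $\delta_{1,K}$, this is the definition. For $\delta_{K,1}$ in the tree version, (G1) shows that this number is the largest $j\le K$ such that the leftmost branch of some $K$-fork of $t$ starts with $j$ symbols $a_s$. Therefore, for $t,t'\in\operatorname{dom}A$,
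$$\delta(t)=\delta(t')\ \text{ and }\ (z,\operatorname{val}(t))\in G\quad\text{imply}\quad\operatorname{val}(t)=\operatorname{val}(t').\tag{1}$$

Next, consider twin edges $z^\sigma\to\hat z^\sigma$ with label $x$, and let $v$ be the value of a path from $\iota$ to $z^0$ or $z^1$. Then
$$(z,v)\in G\iff(\hat z,\,v+\operatorname{val}(x))\in G.\tag{2}$$
For the $b$-loops, this is trivial. Otherwise, $z$ is a rule, and $v\in D_z$ by (G2). The pair on the right is one of the two configurations joined by $z$ at $v$. As $C_n$ is a connected component, it contains this configuration iff it contains both.

We apply Lemma 3.4. Let
$$T^+=S\cup\{\,g_{q,\sigma}(t)\mid A(t)=q^{1-\sigma},\ (q,\operatorname{val}(t))\in C_n\,\}$$
and $D=\operatorname{dom}A\cup T^+$. This union is disjoint, $D$ is closed under subtrees, and $T_n\subseteq T^+$. Put $t\approx t'$ iff $\delta(t)=\delta(t')$ and one of the following holds:

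- $t,t'\in T^+$;
- $t,t'\in\operatorname{dom}A$ and $A(t)=A(t')$;
- $A(t)$ and $A(t')$ are twin states over some $z$ with $(z,\operatorname{val}(t))\in G$.

By (1), this is an equivalence. Condition (I3) is clear. To check (I1) and (I2), let $t=f(t_1,\dots)$ and $t'=f(t'_1,\dots)$ lie in $D$. Under the hypotheses of either condition, we have $\delta(t)=\delta(t')$ and $\delta(t_j)=\delta(t'_j)$ for all $j$. So only the three alternatives above need to be considered. For constants, there is nothing to show.

*Case $f=g_{q,\sigma}$.* Both $t$ and $t'$ lie in $T^+$, which gives (I1). The states of $t_1$ and $t'_1$ lie in $\{q^0,q^1\}$. If they differ, one of the two trees has state $q^{1-\sigma}$, so its value $v$ satisfies $(q,v)\in C_n$. With (1), this gives (I2).

*Case $f=c$.* This symbol does not change values. Its two arguments have equal states iff its two results have, and the same holds for twin states over $z$. Both conditions follow.

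*Case $f\in X$.* The transitions at the roots of $t$ and $t'$ belong to two edges of $\Gamma$. These edges have the same colour. In the string version, the colour is the second component of both the argument state and the result state, and equivalent trees agree in this component. In the tree version, the hypotheses make at least one of the two pairs of corresponding legs equivalent. Equivalent legs have equal states, and either leg determines the colour.

If the two edges coincide, then the results have equal states, and so do corresponding arguments. Otherwise, they are twin edges $z^\sigma\to\hat z^\sigma$. Then $t_1,t'_1$ have twin states over $z$, the trees $t,t'$ have twin states over $\hat z$, and corresponding legs, if any, have equal states. By (2), $t_1\approx t'_1$ iff $t\approx t'$. Both conditions follow.

Finally, suppose that $g_{\mathsf{bad},0}(t)\in R_\delta(T_n)$ with $A(t)=\mathsf{bad}^1$. Lemma 3.4 yields $t'\approx t$ with $g_{\mathsf{bad},0}(t')\in T^+$. By Lemma 4.1, $G$ contains no pair $(\mathsf{bad},v)$. Hence, $t'\approx t$ forces $A(t')=\mathsf{bad}^1$, while membership in $T^+$ forces $A(t')=\mathsf{bad}^0$. This contradiction shows that $\delta$ is safe. $\square$

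## 6. Strings with a fixed threshold

In the tree version, the colours are hidden in the legs. The letters of a counter therefore stay adjacent, and a large window can measure their number. In the string version, the colours separate these letters. The next theorem shows that this difference cannot be removed by a better encoding.

**Theorem 6.1** (Window bound). *Let the string languages $T,F\subseteq\Sigma^*$ be recognized by a morphism $\mu$ from $\Sigma^*$ to a monoid with $p$ elements, and let $d\ge1$. If $\delta_{k,d}$ is safe for $(T,F)$ for some $k$, then $\delta_{2p,d}$ is safe for $(T,F)$.*

*Proof.* For each nonempty word $y$ of length at most $p$, fix a nonempty word $z_y$ with $\mu(yz_y)=\mu(y)$ if there is one. Otherwise, let $z_y$ be empty. For $w=x_1\cdots x_n$, let $y_i$ be the suffix of $x_1\cdots x_i$ of length $\min(i,p)$, and put
$$B_i=x_i\,(z_{y_i})^k,\qquad \widehat w=B_1\cdots B_n.$$
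We need four properties of this transformation.

(i) *We have $\mu(\widehat w)=\mu(w)$.* This follows by induction on $n$, since $y_n$ is a suffix of $w$.

(ii) *Among any $p$ consecutive blocks $B_{i+1},\dots,B_{i+p}$, one is longer than $k$.* Two of the $p+1$ prefixes of $x_{i+1}\cdots x_{i+p}$ have the same image under $\mu$. Write them as $y$ and $yz$ with $z$ nonempty, and let $j=|yz|$. Then $\mu(yzz)=\mu(yz)$, and $yz$ is a suffix of $y_{i+j}$. So $z_{y_{i+j}}$ is nonempty.

(iii) *If $\delta_{2p,d}(w)=\delta_{2p,d}(w')$, then $\delta_{k,d}(\widehat w)=\delta_{k,d}(\widehat{w'})$.* Consider the $2p$-fork at position $i$ of $w$. If $i<2p$, it is the whole prefix $\circ x_1\cdots x_i$, and it determines $B_1,\dots,B_i$. If $i\ge2p$, it determines $B_{i-p},\dots,B_i$. In either case, using (ii), it determines the $k$-forks of $\widehat w$ at all positions of $B_i$.

Hence, the number of occurrences of a $k$-fork in $\widehat w$ is a linear combination of the $2p$-fork counts of $w$, with nonnegative integer coefficients independent of $w$. Such combinations preserve equality up to the threshold $d$. Moreover, the $(2p-1)$-root of $w$ determines either all of $w$ or the last $p$ blocks. By (ii), it determines the $(k-1)$-root of $\widehat w$.

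(iv) *If $\delta_{2p,d}(w)=\delta_{2p,d}(w')$, then for each word $u$ there is a word $\tilde u$ with $\widehat{wu}=\widehat w\,\tilde u$ and $\widehat{w'u}=\widehat{w'}\,\tilde u$.* Indeed, $w$ and $w'$ are equal or end in the same $2p-1$ letters.

Now let $H=\{w\mid\widehat w\in R_{\delta_{k,d}}(T)\}$. By (i), $T\subseteq H$. By (i) and the safety of $\delta_{k,d}$, we have $H\cap F=\emptyset$.

Suppose that $\delta_{2p,d}(w)=\delta_{2p,d}(w')$ and $wu,w'u\in H$. By (iii) and (iv), $\widehat w$ and $\widehat{w'}$ have equal $\delta_{k,d}$-values and a common context in $R_{\delta_{k,d}}(T)$. So they have the same contexts there. By (iv), $w$ and $w'$ have the same contexts in $H$. Thus, $H$ is $\delta_{2p,d}$-closed and contains $R_{\delta_{2p,d}}(T)$. $\square$

## 7. Classification

**Theorem 7.1** (Dichotomy theorem). *Let $P$ be any fixed set of pairs $(k,d)$ of positive integers.*

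*(1) $\mathrm{SAFE}(P)$ is decidable iff $P$ is finite.*

*(2) The string version of $\mathrm{SAFE}(P)$ is decidable iff only finitely many thresholds $d$ occur in $P$.*

*In each undecidable case, the problem is $\Sigma_1$-complete. This remains true for a fixed alphabet, a fixed 0-reversible language $F$, and targets $T$ that are unions of two 0-reversible languages.*

*Proof.* If $P$ is finite, we test each of its members, using Remark 3.2.

Consider strings, and suppose that finitely many thresholds occur in $P$. For each of them, let $k_d=\sup\{k\mid(k,d)\in P\}$. These finitely many values are built into the algorithm. If $k_d$ is finite, we test $\delta_{k_d,d}$. Otherwise, we compute a finite monoid recognizing $T$ and $F$ and test $\delta_{2p,d}$, where $p$ is its size. This is correct by Remark 3.2 and Theorem 6.1.

For every $P$, the positive instances are recursively enumerable. Indeed, by Remark 3.2, we may replace $P$ by its downward closure. This set is decidable, because its complement is upward closed and has finitely many minimal elements by Dickson's lemma.

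It remains to prove hardness. If $P$ is infinite, then $k$ or $d$ is unbounded in $P$, and we use the tree version of Section 4 for (1). If $d$ is unbounded, we use the string version for (2). In both cases, Theorems 5.2 and 5.3 and Remark 3.2 show:

- if $\varphi_n(0)=0$, then $(T_n,F)$ is a positive instance;
- if $\varphi_n(0)=1$, then $(T_n,F)$ is a negative instance.

Given $j$, the recursion theorem lets us compute an index $n$ such that $\varphi_n(0)$ runs two processes in parallel: the computation of $\varphi_j(j)$, and the enumeration of the positive instances. It returns $0$ if $\varphi_j(j)$ halts first, and $1$ if $(T_n,F)$ is enumerated first. The latter event is impossible, since it would make $(T_n,F)$ both positive and negative.

So if $\varphi_j(j)$ halts, then $\varphi_n(0)=0$ and $(T_n,F)$ is positive. If $\varphi_j(j)$ does not halt, then $(T_n,F)$ is never enumerated and is negative. This is a many-one reduction from the halting problem. By Remark 4.2, the instances have the stated form. $\square$

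**Corollary 7.2.** *It is undecidable whether some $k$-testable function $\delta_{k,1}$ is safe for two given regular tree languages. On the positive instances, the least safe $k$ is not bounded by any computable function of the size of the input.*

*Proof.* With such a bound, finitely many safety tests would decide the problem. $\square$

**Remark 7.3.** The undecidability does not depend on the details of our definitions.

(1) The sets $\{n\mid\varphi_n(0)=0\}$ and $\{n\mid\varphi_n(0)=1\}$ are recursively inseparable. By Theorems 5.2 and 5.3, the problem for trees is therefore undecidable for *every* family of local functions that contains a refinement of each $\delta_{k,1}$. This covers other conventions for $k$-testability and the addition of modular counting.

(2) Corollary 7.2 also holds for the skeletons of [17], whose interior nodes carry no information except their rank. Let $\mathrm{sk}$ replace every interior node $f(t_1,\dots,t_n)$ by $*(f,t_1,\dots,t_n)$, where $f$ is now a new constant.

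If $\delta$ is local, then so is $t\mapsto\delta(\mathrm{sk}(t))$, and preimages of $\delta$-closed languages are closed for this function. So Theorem 5.2 carries over to $(\mathrm{sk}(T_n),\mathrm{sk}(F))$.

If $H$ is $\delta_{K,1}$-closed, then $\mathrm{sk}(H)$ is $\delta_{K+1,1}$-closed. Indeed, two trees with a common context in $\mathrm{sk}(H)$ are both new constants or both images under $\mathrm{sk}$. Distinct constants have distinct values, and $\delta_{K+1,1}(\mathrm{sk}(t))$ determines $\delta_{K,1}(t)$. So the safety of $\delta_{K,1}$ in Theorem 5.3 gives the safety of $\delta_{K+1,1}$ for the skeletons.

Exact identification is the special case of safety in which $F$ is the complement of $T$. For strings, this case is decidable although the general one is not.

**Corollary 7.4.** *Let $\mathcal D$ be the class of string languages that are $\delta_{k,d}$-distinguishable for some $k$ and $d$. It is decidable whether a given regular language belongs to $\mathcal D$. It is undecidable whether, for given regular languages $T$ and $F$, some member of $\mathcal D$ contains $T$ and avoids $F$.*

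*Proof.* The second assertion follows from Theorem 7.1(2) and Remark 3.2.

For the first, take the minimal complete automaton of the given language $T$, and let $L_q$ be the set of strings leading to the state $q$. Say that two distinct states *conflict* if some string is accepted from both. By minimality, $T$ is $\delta$-closed iff $\delta(L_q)\cap\delta(L_{q'})=\emptyset$ for all conflicting $q,q'$.

Finitely many functions $\delta_{k,d}$ always have a common refinement of the same form. Hence, $T\in\mathcal D$ iff, for all conflicting $q,q'$, some locally threshold testable language contains $L_q$ and avoids $L_{q'}$. The existence of such a separator for two regular string languages is decidable [13]. $\square$

## 8. Discussion and prospects

We have determined the ranges of window sizes and thresholds for which the existence of a safe distinguishing function can be decided. The lower bounds assume that an automaton for the target is available, so they are not caused by a lack of data.

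The results also describe a natural self-tuning learner. On a sample $I$ disjoint from $F$, it runs $\delta_{k,1}$-`Ident` with the least $k$ for which $R_{\delta_{k,1}}(I)$ avoids $F$. Such a $k$ exists, because $I$ is $\delta_{k,1}$-closed for large $k$. Since $R_\delta(T)$ is the union of the sets $R_\delta(I)$ over all finite $I\subseteq T$, the parameter stabilizes on a text for $T$ exactly when a safe $k$ exists. For disjoint regular $T$ and $F$, this can be predicted in the string case and cannot be predicted in the tree case.

Our reduction needs functions that can measure the counters but do not see the order in which they are stored. It therefore says nothing about functions that inspect only the top of a tree, or about piecewise testable or aperiodic ones. It would be interesting to classify the last two families. We have also not determined the complexity of the decidable string cases, nor whether the window in Theorem 6.1 can be made polynomial in the sizes of automata for $T$ and $F$.
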